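# On the facets of the mixed-integer knapsack polyhedron lifted from several integer variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-phase lifting for the mixed-integer knapsack polyhedron with an unbounded continuous variable. The starting inequality is a facet of a restriction with any number of integer variables, all with positive coefficients. Suppose that the upper bounds of these variables are at least twice what is needed to fill the knapsack. We prove that the exact second-phase lifting function is superadditive for all choices of the other variables if and only if the first-phase function is. Lifting then gives a facet with no condition on the other coefficients or bounds. The factor two is best possible. For arbitrary bounds and a superadditive first phase, we construct a superadditive lower bound on the second-phase function and give a range on which it is exact. For a single integer variable the resulting inequalities have a closed form and dominate those of Atamtürk (2003), on some instances by an arbitrarily large margin.

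**Key words.** Mixed-integer programming – knapsack sets – facets – superadditive lifting

## 1. Introduction

Our subject is the convex hull of the mixed-integer knapsack set

$$K=\Big\{(x,w)\in\mathbb Z_+^I\times\mathbb R_+^C:\ \sum_{i\in I}a_ix_i+\sum_{i\in C^+}w_i-\sum_{i\in C^-}w_i\le b,\ \ x\le u,\ \ w\le v\Big\},$$

where $C=C^+\cup C^-$, the data are rational, and the $a_i$ are nonzero and of either sign. The upper bounds are positive and may be infinite. We take $u$ integral and, after complementing, $v_i=\infty$ for $i\in C^-$.

Atamtürk [3] derives facets of $conv(K)$ by fixing all integer variables but one and lifting a simple mixed-integer rounding (MIR) inequality in two phases. The variables with coefficients of one sign are lifted first, by an exact superadditive function. The others are lifted by a superadditive lower bound, found by dropping a bound of the unfixed variable. His main result [3, Theorem 4, with its variants Theorems 6–8] is that the resulting inequality is valid. It is a facet if the second-phase coefficients lie in a certain range, and there are a few special cases in which the exact function may be used instead. The 0–1 case is due to Marchand and Wolsey [12]. The conclusion of [3] proposes lifting from restrictions with more than one integer variable.

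Agra and Constantino [1] lift from two integer variables with superadditive valid lifting functions. Atamtürk and Günlük [5] recover the inequalities of [3] by mingling. Atamtürk and Kianfar [6] combine mingling with $n$-step MIR functions and obtain facets under conditions on the coefficients and bounds. Li, Wang, Chen and Dai [11] extend two-phase lifting from a single variable to concave constraints; for $K$ their two-phase inequalities coincide with those of [3].

When the integer variables are unbounded, the superadditivity and symmetry of facets of master polyhedra go back to Gomory [8] and Aráoz [2]. Negative coefficients are treated in that setting by Dash, Fukasawa and Günlük [7] and in work on general dual-feasible functions [10, 13].

In [3, 11, 12] the second phase is handled through an explicit formula for the lifting function of one particular inequality. Here we deduce its superadditivity from that of the first phase, by splitting an optimal solution in two. The starting inequality can then involve any number of integer variables with positive coefficients, and it need not come from rounding.

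Section 2 sets up the lifting problems. Section 3 contains the two main results.

- **Theorem 1** assumes that the variables of the starting inequality satisfy a bound condition (B), for which $u_i\ge2\lceil d/a_i\rceil$ suffices, where $d$ is the right-hand side of the restriction. It shows that the exact second-phase function is always superadditive if and only if the first-phase function is. In that case we get a facet whatever the remaining coefficients and bounds are.
- **Theorem 2** allows arbitrary bounds and assumes only that the first phase is superadditive. It gives a valid inequality, which is a facet when the second-phase coefficients lie in a stated range.

Section 4 shows that Theorem 2 strictly strengthens [3, Theorem 4]. It also shows that Theorem 1 applies to every nontrivial facet of the master mixed-integer knapsack polyhedron, provided the master variables are present with upper bounds of at least three.

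Validity statements hold for every $K$. Facet statements for $K$ assume $C^-\ne\emptyset$. We write $t^+=\max\{t,0\}$ and $\mathbf 1_j$ for the $j$th unit vector.

## 2. Preliminaries

The following example shows that there is room for improvement even with one unfixed variable.

*Example 1.* Let $n\ge1$ be an integer and consider

$$3z_1+2z_2-(6n+3)z_3-y\le7,\qquad z\in\mathbb Z_+^3,\quad z_1\le3,\quad y\ge0 .$$

Lifting $2z_1-y\le4$ with $z_2$ and then $z_3$ by [3, Theorem 4] gives $2z_1+z_2-(4n+2)z_3-y\le4$. Corollary 1 below gives the facet $2z_1+z_2-(3n+2)z_3-y\le4$. □

### 2.1. The restriction and its facets

We aggregate the continuous variables as in [3]. Complement any set of bounded integer variables, call the resulting variables $z$, and keep the name $a$ for their coefficients. Choose a set $S\subseteq C^+$ of bounded variables and put $y=\sum_{i\in C^-}w_i+\sum_{i\in S}(v_i-w_i)$. Dropping $w_i$ for $i\in C^+\setminus S$ and rescaling gives the relaxation

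$$X=\{(z,y)\in\mathbb Z_+^I\times\mathbb R_+:\ az-y\le d,\ z\le u\}$$

with $a$ and $d$ integral.

Inequalities valid for $X$ are valid for $K$. If $C^-\ne\emptyset$, every point of $X$ is the image of a point of $K$. In that case any facet of $conv(X)$ other than $y\ge0$ and $az-y\le d$ gives a facet of $conv(K)$. Indeed, it has a tight point with $y>0$, where $y$ can be redistributed over $C^-\cup S$. It also has a tight point with positive slack, where each $w_i$, $i\in C^+\setminus S$, can be increased. These moves supply the $|C|-1$ missing dimensions. We therefore work with $X$.

Partition $I$ into $L$, $I^+$ and $I^-$, with $a_i>0$ on $L\cup I^+$ and $a_i<0$ on $I^-$. A *seed* is an inequality

$$\sum_{i\in L}\pi_iz_i-y\le\pi_0\tag{1}$$

that defines a facet of the convex hull of $\{(z,y)\in X:z_i=0,\ i\notin L\}$ and differs from $y\ge0$ and from the knapsack constraint.

For each $i\in L$, a seed has a tight point with $z_i\ge1$ and one with $z_i<u_i$. Lowering $z_i$ in the first shows that $\pi_i\ge0$. Raising $z_i$ by one and $y$ by $a_i$ in the second shows that $\pi_i\le a_i$. A tight point with positive slack shows that

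$$\rho:=d-\pi_0>0 .$$

We view a vector $z$ as a collection of *units*: $z_i$ units of weight $a_i$ for each $i$. For $t\in\mathbb Z$ let

$$g(z,t)=\pi z-(az-t)^+,\qquad V(t)=\max\{g(z,t):z\in\mathbb Z_+^L,\ z\le u_L\}.$$

Let $\bar V(t)$ be the same maximum without the upper bounds. Removing a unit never lowers $g(z,t)$ as long as the remaining weight is at least $t$, so these maxima are attained. Note that

$$g(z,t)+g(z',t')\le g(z+z',t+t'),\tag{2}$$

so $\bar V$ is superadditive on $\mathbb Z$. The increments of $V$ and $\bar V$ lie in $[0,1]$, and both functions equal $t$ for $t\le0$. Since $V(d)=\pi_0<d$, we have $d\ge1$.

### 2.2. Lifting in two phases

The lifting function of (1) is $\Phi(t)=\pi_0-V(d-t)$. Both $\Phi(t)$ and $t-\Phi(t)$ are nondecreasing, $\Phi(0)=0$, and

$$\Phi(t)=t-\rho\quad\text{for }t\ge d.\tag{3}$$

We use the following form of sequence independent lifting [4, 9, 14].

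**Proposition 1.** *Let an inequality be valid for a restriction of $X$ in which the variables of $J$ are zero, and let $\Psi$ be its lifting function. Suppose that all $a_j$, $j\in J$, lie in $D\in\{\mathbb Z_+,\mathbb Z_-\}$. Let $\psi\le\Psi$ be superadditive on $D$ with $\psi(0)=0$. Then adding $\sum_{j\in J}\psi(a_j)z_j$ to the left-hand side gives an inequality that is valid when the variables of $J$ are released. If the original inequality defines a facet and $\psi(a_j)=\Psi(a_j)$ for all $j\in J$, then so does the new one.*

*Proof.* Validity follows from $\sum_j\psi(a_j)z_j\le\Psi(\sum_ja_jz_j)$. An optimal solution of the problem defining $\Psi(a_j)$ gives a tight point with $z_J=\mathbf 1_j$. □

In the first phase we set $\pi_i=\Phi(a_i)\in[0,a_i]$ for $i\in I^+$ and obtain

$$\sum_{i\in L\cup I^+}\pi_iz_i-y\le\pi_0 .\tag{4}$$

If $\Phi$ is superadditive on $\mathbb Z_+$, then (4) defines a facet of the restriction $z_{I^-}=0$. Extend $g$ to vectors indexed by $L\cup I^+$, and let $W(t)$ be the maximum of $g(z,t)$ over such vectors with $z\le u$. The lifting function of (4) is

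$$\Omega(t)=\pi_0-W(d-t)=\min\Big\{\Phi\Big(t+\sum_{i\in I^+}a_iz_i\Big)-\sum_{i\in I^+}\Phi(a_i)z_i:\ z\in\mathbb Z_+^{I^+},\ z\le u_{I^+}\Big\}.\tag{5}$$

## 3. Facets of $conv(K)$

### 3.1. Exact lifting

In this subsection we assume the following condition, which involves only the variables of the seed.

**(B)** For each $t\in\{0,\dots,d\}$, the maximum defining $\bar V(t)$ is attained by some $z$ with $2z\le u_L$.

An optimal $z$ with the fewest units has $a_i(z_i-1)<t$ whenever $z_i\ge1$. Hence (B) holds if $u_i\ge2\lceil d/a_i\rceil$ for all $i\in L$. Under (B) we have $V(t)=\bar V(t)$ for all $t\le d$.

**Lemma 1.** *Assume (B). Then $\pi_i=\Phi(a_i)<a_i$ for $i\in L$. Moreover, $\Phi$ is superadditive on $\mathbb Z_+$ if and only if*

$$V(e)+V(d-e)=\pi_0\qquad(e=0,\dots,d),\tag{6}$$

*that is, if and only if $\Phi=V$ on $\{0,\dots,d\}$.*

*Proof.* A tight point with $z_i\ge1$ gives $\pi_i+V(d-a_i)\ge\pi_0$. By (2), $\pi_i+V(d-a_i)\le\bar V(d)=\pi_0$. Thus $\pi_i=\Phi(a_i)$. If $\pi_i=a_i$, then $\bar V(d)\ge g(d\mathbf 1_i,d)=d>\pi_0$, a contradiction.

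Superadditivity of $\bar V$ gives "$\le$" in (6). If $\Phi$ is superadditive, then $\Phi(e)+\Phi(d-e)\le\Phi(d)=\pi_0$, which is "$\ge$".

Conversely, assume (6). For $0\le e\le d$ and $t\ge0$,

$$\Phi(t+e)-\Phi(t)=\bar V(d-t)-\bar V(d-t-e)\ge\bar V(e)=\Phi(e).$$

If both arguments exceed $d$, superadditivity follows from (3). □

The next lemma is the central step. It splits an optimal solution for one right-hand side into solutions for two smaller ones. The units must be transferred in a particular order to respect the upper bounds.

**Lemma 2.** *Assume (B) and (6). Then for all $t_1,t_2\in\mathbb Z_+$,*

$$W(d+t_1+t_2)+\pi_0\le W(d+t_1)+W(d+t_2).\tag{7}$$

*Proof.* By Lemma 1, inequality (4) is valid, so $W(d)=\pi_0$. Also $\pi_i=\Phi(a_i)$ for all $i\in L\cup I^+$.

Let $t_1\le t_2$ and let $z$ attain $W(d+t_1+t_2)$. If $az<d+t_1+t_2$, lower $t_1$ to $(az-d-t_2)^+$. Then $z$ remains optimal, the left side of (7) is unchanged, and the right side does not increase. Since (7) is trivial for $t_1=0$, we may assume that $t_1\ge1$ and $az\ge2t_1$.

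*Splitting $z$.* Let $h_i=(z_i-\lceil u_i/2\rceil)^+$ for bounded $i\in L$, and $h_i=0$ for all other $i$. Then

$$2h\le z,\qquad z_i-h_i\le\lceil u_i/2\rceil\quad(i\in L).\tag{8}$$

In particular $h\le z-h$. List the units of $z-h$, beginning with those of $h$ in nondecreasing order of weight. The list has total weight at least $az/2\ge t_1$.

Let $p$ be its shortest initial segment with $ap\ge t_1$, and let $j$ be the variable of the last unit of $p$. Put

$$e=ap-t_1,\qquad q=z-p .$$

Then $0\le e<a_j$.

*The first solution.* There is $x'\in\mathbb Z_+^L$ with $2x'\le u_L$ and $g(x',d-e)=V(d-e)$: use (B) if $e\le d$, and $x'=0$ otherwise. Since $p\le z-h$, (8) gives $p+x'\le u$. By (2),

$$W(d+t_1)\ge g(p,t_1+e)+g(x',d-e)=\pi p+\pi_0-\Phi(e).\tag{9}$$

*The second solution.* We claim that some integer vector $x\ge0$ satisfies $q+x\le u$ and $g(x,e)\ge\Phi(e)$. The vector $\mathbf 1_j$ satisfies the first requirement because $p_j\ge1$, and

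$$g(\mathbf 1_j,e)=e-(a_j-\pi_j).$$

If $e\ge d$, then $a_j-\pi_j=\rho$ by (3), so $x=\mathbf 1_j$ works.

Let $e<d$. By (B) and (6) there is $x\in\mathbb Z_+^L$ with $2x\le u_L$ and $g(x,e)=\Phi(e)$. For every $i\in L$ with $p_i\ge h_i$, (8) gives $q_i+x_i\le u_i$. So $x$ works unless some $i\in L$ has $x_i\ge1$ and $p_i<h_i$.

In that case a unit of $h$ belonging to $i$ comes after the end of $p$ in the list. Hence $a_i\ge a_j>e$. Using $\pi\le a$ and the monotonicity of $t-\Phi(t)$, we get

$$\Phi(e)=g(x,e)=e-(a-\pi)x\le e-(a_i-\pi_i)\le e-(a_j-\pi_j)=g(\mathbf 1_j,e).$$

So $\mathbf 1_j$ works, and the claim is proved.

Finally, $aq-(d+t_2-e)=az-(d+t_1+t_2)$. Therefore

$$W(d+t_2)\ge g(q,d+t_2-e)+g(x,e)\ge W(d+t_1+t_2)-\pi p+\Phi(e).$$

Adding this to (9) gives (7). □

**Theorem 1.** *For a seed satisfying (B), the following are equivalent.*

*(a) $\Phi$ is superadditive on $\mathbb Z_+$.*

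*(b) The symmetry condition (6) holds.*

*(c) $\Omega$ is superadditive on $\mathbb Z_-$ for every choice of first-phase variables, coefficients and bounds for which (4) is valid.*

*If they hold, then for arbitrary coefficients and bounds on $I^+$ and $I^-$ the inequality*

$$\sum_{i\in L}\pi_iz_i+\sum_{i\in I^+}\Phi(a_i)z_i+\sum_{i\in I^-}\Omega(a_i)z_i-y\le\pi_0\tag{10}$$

*defines a facet of $conv(X)$.*

*Proof.* Lemma 1 shows that (a) and (b) are equivalent. Inequality (7) states that $\Omega(-t_1)+\Omega(-t_2)\le\Omega(-t_1-t_2)$, so they imply (c). Two applications of Proposition 1 then show that (10) defines a facet.

Now suppose that (b) fails. By the proof of Lemma 1, some $e\in\{0,\dots,d\}$ has $\Phi(e)+\Phi(d-e)>\pi_0$. Take a single first-phase variable, with upper bound 2 and a large coefficient $M>d$. By (3), inequality (4) is valid. For $0\le f\le d$, (5) reads

$$\Omega(f-M)=\min\{\Phi(f-M),\ \Phi(f)-\Phi(M),\ f-\Phi(M)\}.$$

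The third term is at least the second. For the first term, let $\gamma=\max_{i\in L}\pi_i/a_i$, which is less than 1 by Lemma 1. Then $V(t)\le\gamma t$ for $t\ge0$, so $\Phi(f-M)\ge\pi_0-\gamma(d+M)$. Since $\Phi(M)=M-\rho$, the second term is the minimum for large $M$. Hence

$$\Omega(e-M)+\Omega(d-e-M)>\pi_0-2\Phi(M)\ge\Omega(d-2M),$$

and (c) fails. □

All the coefficients in (10) can be read from the dynamic programming tables for $V$ and $W$, in pseudo-polynomial time.

*Example 2.* Consider

$$3z_1+5z_2+4z_3+9z_4-7z_5-17z_6-y\le7,\qquad z_1,z_2\le2,\quad z_3,z_4\le1 .$$

Let $L=\{1,2\}$. The seed $z_1+2z_2-y\le2$ is tight at $(z_1,z_2,y)=(2,0,0)$, $(0,1,0)$ and $(1,1,1)$. The values of $\bar V$ on $0,\dots,7$ are $0,0,0,1,1,2,2,2$, each attained with at most one unit. So (B) and (6) hold.

We find $\Phi(4)=1$, $\Phi(9)=4$, $W(14)=6$ and $W(24)=9$. Theorem 1 gives the facet

$$z_1+2z_2+z_3+4z_4-4z_5-7z_6-y\le2 .$$

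Dropping the bounds on $z_1$ and $z_2$ would weaken the coefficient of $z_6$ to $-8$. □

*Remark 1.* The factor two in (B) cannot be lowered. Let $\eta\ge3$, $L=\{1\}$, $a_1=3$ and $d=3\eta-2$, with seed $2z_1-y\le2\eta-2$. Here (6) holds, and (B) means $u_1\ge2\eta-2$. Take instead $u_1=2\eta-3$, and let $I^+=\{2\}$ with $a_2=3\eta-1$ and any $u_2\ge1$.

With $k=z_1+\eta z_2$ we have $g(z,t)=\min\{2k-z_2,\ t-k\}$. Since $k\ge2\eta-2$ forces $z_2\ge1$, we get $W(6\eta-6)\le4\eta-5$. The point $z=(2\eta-3,1)$ gives $W(9\eta-10)\ge6\eta-7$. So (7) fails for $t_1=t_2=3\eta-4$.

The case $u_2=\infty$ also shows that condition (iv) of [3, Proposition 2(3)] should be restricted to variables with coefficient at least $\eta a_1$.

### 3.2. Arbitrary upper bounds

We now drop (B) and assume only that $\Phi$ is superadditive on $\mathbb Z_+$. By Remark 1, $\Omega$ has to be replaced by a lower bound. Instead of removing upper bounds, we allow each first-phase unit to be used in part.

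Call $\phi:\mathbb Z\to\mathbb R$ *admissible* if

- $\phi\le\Phi$, with equality on $\mathbb Z_+$;
- $\phi$ is superadditive on $\mathbb Z_-$;
- $\phi(t+1)-\phi(t)\le1$ for all $t$.

Setting $\phi(t)=t$ on $\mathbb Z_-$ always gives an admissible function. Better choices appear in Remark 2.

Each $i\in I^+$ supplies $u_i$ units of weight $a_i$. A *fragmentation* is a finite sequence $F=(e_1,\dots,e_n)$ of nonnegative integers assigned to distinct units, each at most the weight of its unit. Define

$$\kappa(t,F)=\phi\Big(t+\sum_ke_k\Big)-\sum_k\phi(e_k),\qquad\omega(t)=\min_F\kappa(t,F).\tag{11}$$

Minimizing over shifts to obtain superadditivity is an idea from [9]. In (11) the shifts are limited to what the first-phase units can supply.

Superadditivity on $\mathbb Z_+$ gives a *truncation rule*: if $t+e_1+\dots+e_m\ge0$, then deleting $e_{m+1},\dots,e_n$ does not increase $\kappa(t,F)$. Consequently the minimum in (11) is attained, and $\omega=\Phi$ on $\mathbb Z_+$.

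**Lemma 3.** *If $\phi$ is admissible, then $\omega\le\Omega$ and $\omega$ is superadditive on $\mathbb Z_-$.*

*Proof.* Fragmentations consisting of whole units give $\omega\le\Omega$ by (5).

Let $t,t'\le0$ and let $F=(e_1,\dots,e_n)$ attain $\omega(t+t')$. If $t+\sum_ke_k\le0$, then superadditivity of $\phi$ on $\mathbb Z_-$ gives

$$\kappa(t+t',F)\ge\kappa(t,F)+\phi(t')\ge\omega(t)+\omega(t').$$

Otherwise, let $m$ be the first index for which $f:=t+e_1+\dots+e_m$ is positive. Then $f\le e_m$, so both $F_1=(e_1,\dots,e_m)$ and $F_2=(f,e_{m+1},\dots,e_n)$ are fragmentations. The terms $\phi(f)$ cancel in the sum $\kappa(t,F_1)+\kappa(t',F_2)$, which therefore equals $\kappa(t+t',F)$. □

Two parameters determine a range on which $\omega$ is exact. An integer $\theta\ge d$ is a *threshold* for $\phi$ if

$$\phi(t+\theta)-\phi(\theta)\le\phi(t+e)-\phi(e)\qquad(t\le0,\ 0\le e\le d).\tag{12}$$

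We also count $\theta=\infty$ as a threshold. A number $R\in\mathbb Z_+\cup\{\infty\}$ is a *reach* for $\phi$ if

$$\phi(t)=\Phi(t)\quad\text{and}\quad\phi(t)+\phi(e)\le\phi(t+e)\qquad(t\ge-R,\ 0\le e\le d).\tag{13}$$

The value $R=0$ is always a reach.

As in [3, 12], we sort the heavy units. Let $\alpha_1\ge\alpha_2\ge\cdots$ be the weights of the first-phase units of weight at least $d$, taken from the heaviest down. This list may be infinite. Put $A_0=0$ and $A_k=\alpha_1+\dots+\alpha_k$. Let $s\le\infty$ be the number of terms that are at least $\theta$, and let

$$A=A_s=\sum\{a_iu_i:\ i\in I^+,\ a_i\ge\theta\}.$$

Write $\omega_k$ for the function (11) when the first $k$ units of the list are unavailable.

**Lemma 4.** *Let $\phi$ be admissible, with threshold $\theta$ and reach $R$.*

*(i) If $1\le k\le s$ and $t\le-A_{k-1}$, then $\omega(t)=\omega_k(t+A_k)-A_k+k\rho$.*

*(ii) If $-A-R\le t\le0$, then*

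$$\omega(t)=\Omega(t)=\min_{k\ge0}\{\Phi(t+A_k)-A_k+k\rho\}.\tag{14}$$

*Proof.* By (3) and the bound on the increments of $\phi$, the function $e\mapsto\phi(t+e)-\phi(e)$ is nonincreasing for $e\ge d$. Together with (12), this gives

$$\phi(t+\alpha)-\phi(\alpha)\le\phi(t+e)-\phi(e)\qquad(t\le0,\ \alpha\ge\theta,\ 0\le e\le\alpha).\tag{15}$$

(i) By induction and (3), it suffices to prove that $\omega_{k-1}(t)=\omega_k(t+\alpha_k)-\phi(\alpha_k)$ for $t\le0$. The inequality "$\le$" is clear.

For the converse, let $(e_1,\dots,e_n)$ attain $\omega_{k-1}(t)$, where the fragment of the $k$th unit, possibly zero, is placed last. Let $m$ be the first index with $t+e_1+\dots+e_m>0$, or $m=n$ if there is none. Truncate after $e_m$.

Now $t+e_1+\dots+e_{m-1}\le0$. Also $e_m\le\alpha_k$, because the $k$th unit is a heaviest available one. By (15), replacing $e_m$ with the whole $k$th unit does not increase $\kappa$. This proves "$\ge$".

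(ii) Let $\mu$ be the minimum in (14). By (5) and Lemma 3, $\mu\ge\Omega(t)\ge\omega(t)$. It remains to show that $\omega(t)\ge\mu$.

If $t\ge-A$, let $k$ be the least index with $t+A_k\ge0$. Since $\omega_k=\Phi$ on $\mathbb Z_+$, part (i) gives $\omega(t)=\Phi(t+A_k)-A_k+k\rho\ge\mu$.

If $t<-A$, part (i) gives an optimal fragmentation that contains the first $s$ units whole. As $t+A\ge-R$, (13) allows us to delete every other fragment of size at most $d$. By the monotonicity noted above, each remaining fragment may be raised to its whole unit.

For $k$ whole units of total weight $\sigma$, the value of $\kappa$ is $\phi(t+\sigma)-\sigma+k\rho$. This is nonincreasing in $\sigma$, so we may take $\sigma=A_k$. Finally $\phi(t+A_k)=\Phi(t+A_k)$ by (13). □

Proposition 1 and Lemmas 3 and 4 now give the second main result.

**Theorem 2.** *Let (1) be a seed whose lifting function is superadditive on $\mathbb Z_+$, and let $\phi$ be admissible, with threshold $\theta$ and reach $R$. Then*

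$$\sum_{i\in L}\pi_iz_i+\sum_{i\in I^+}\Phi(a_i)z_i+\sum_{i\in I^-}\omega(a_i)z_i-y\le\pi_0\tag{16}$$

*is valid for $X$. It defines a facet of $conv(X)$ if $\omega(a_i)=\Omega(a_i)$ for all $i\in I^-$. In particular it does so if $a_i\ge-A-R$ for all $i\in I^-$, and its second-phase coefficients are then given by (14).*

*Remark 2.* There are natural choices of $\phi$ in two general situations.

(a) *The bounds $u_L$ are finite.* Then $\phi(t)=\max\{t,\pi_0-\pi u_L\}$ on $\mathbb Z_-$ is admissible. So is $\phi=\Phi$, if $\Phi$ is superadditive on $\mathbb Z_-$. For both, $\theta=\lceil d+\pi u_L\rceil$ is a threshold. Indeed, the right side of (12) is at least $\max\{t,-\pi u_L\}$. The left side equals $t$ if $t+\theta\ge d$, and is at most $d-\theta$ otherwise.

(b) *The seed remains valid without the bounds on $L$.* Superadditivity of $\Phi$ gives, for $0\le e\le d$,

$$\pi_0\le V(e)+V(d-e)\le\bar V(e)+\bar V(d-e)\le\pi_0 .$$

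Hence $\bar\Phi(t)=\pi_0-\bar V(d-t)$ equals $\Phi$ on $\mathbb Z_+$. It is superadditive on $\mathbb Z_-$ by Theorem 1, applied with $u_L=\infty$ and $I^+=\emptyset$. So $\bar\Phi$ is admissible.

Since $\bar\Phi(e)=\bar V(e)$ for $0\le e\le d$ and $\bar V$ is superadditive, any $R$ with $V=\bar V$ on $[0,d+R]$ is a reach. In particular, if all seed variables are unbounded, (14) holds on all of $\mathbb Z_-$.

### 3.3. The opposite signs and the opposite order

Replacing $y$ by the slack $d-az+y$ maps $X$ affinely onto the set of the same form with data $(-a,-d)$. Thus Theorems 1 and 2 also cover seeds whose variables all have negative coefficients. If the seed variables have positive coefficients and finite bounds, we may apply this map and then complement them, which exchanges the two phases. In both cases the hypotheses are to be checked in the transformed set.

## 4. Special cases

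### 4.1. A single integer variable

Let $L=\{\ell\}$, $c=a_\ell$, $\eta=\lceil d/c\rceil$ and $r=d-(\eta-1)c$. Assume that $1\le\eta\le u_\ell$ and $r<c$, and put $\beta=u_\ell-\eta+1$. The seed is the simple MIR inequality

$$(c-r)z_\ell-y\le(\eta-1)(c-r),$$

and $\rho=\eta r$.

Let $\psi(t)=\lfloor t/c\rfloor(c-r)+((t\bmod c)-r)^+$ be the MIR function, which is superadditive on $\mathbb Z$. By [3, Section 2.3], $\Phi$ is superadditive on $\mathbb Z_+$ and on $\mathbb Z_-$, and

$$\Phi(t)=\max\{\psi(t),-\beta(c-r)\}\qquad(t\le\eta c).$$

We take $\phi=\Phi$. Since $\Phi=\psi$ on $[-\beta c,\eta c]$, the number $R=\beta c$ is a reach. The number $\theta=\eta c$ is a threshold. This follows by comparing the two terms of the maximum separately, using $\psi(t+\eta c)-\psi(\eta c)=\psi(t)\le\psi(t+e)-\psi(e)$ and $\psi(e)\le\psi(\eta c)$.

Formula (14) gives $\omega$ for $t\ge-A$. For smaller $t$, cut each first-phase unit of weight $a_i<\eta c$ into *parts*: $\lfloor a_i/c\rfloor$ parts of size $c$, and one part of size $a_i\bmod c$ if this exceeds $r$. Add $\beta$ further parts of size $c$. Let $G_k$ be the total size of the $k$ largest parts.

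**Proposition 2.** *If $A$ is finite and $t\le-A$, then*

$$\omega(t)=s\eta r-A+\min_{k\ge0}\big\{kr+\max\{t+A-r,\,-G_k\}\big\},$$

*where $k$ is at most the number of parts. If every first-phase coefficient strictly between $c$ and $\eta c$ is a multiple of $c$, then $\omega=\Omega$ on $\mathbb Z_-$.*

*Proof.* By Lemma 4 it suffices to treat $t\le-A$, and we may remove the first $s$ units and assume $A=0$.

Call $e-\Phi(e)$ the *loss* of a fragment or unit of weight $e$. Then $\pi_0-\omega(t)$ is the maximum of

$$\min\{\text{total weight},\,d-t\}-\text{total loss},\tag{17}$$

taken over all fragmentations combined with at most $u_\ell$ units of $\ell$.

A fragment $jc+f$ with $0\le f<c$ has loss $jr+\min\{f,r\}$. If $f\le r$, lowering it to $jc$ does not decrease (17). If $f>r$, raising it to $\min\{(j+1)c,a_i\}$ keeps its loss. So we may assume that each fragment is a sum of parts of its unit, with loss $r$ per part. Each of the $u_\ell=\eta-1+\beta$ units of $\ell$ also counts as one part of size $c$ and loss $r$.

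The best choice of $m$ parts is the $m$ largest. This choice is feasible, since it includes a smaller part only if it includes all parts of size $c$. Values $m<\eta-1$ are worse than $m=\eta-1$. For $m=\eta-1+k$, (17) equals $\pi_0+\min\{G_k,r-t\}-kr$. This proves the formula.

Under the last hypothesis, each part smaller than $c$ is a whole unit. The parts of size $c$ come from the $u_\ell$ units of $\ell$ and from units of weight $jc$ with $j<\eta\le u_\ell$. Any available number of them can therefore be formed from whole units. So the optimum is attained by whole units, and $\omega(t)=\Omega(t)$. □

**Corollary 1.** *For the simple MIR seed and $\phi=\Phi$, inequality (16) dominates inequality (19) of [3]. It defines a facet of $conv(X)$ if either*

*(i) $a_i\ge-A-\beta c$ for all $i\in I^-$, or*

*(ii) every first-phase coefficient strictly between $c$ and $\eta c$ is a multiple of $c$.*

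*Proof.* The lower bound used in [3] is the function $\Omega$ of the instance with $u_\ell=\infty$. By Remark 2(b), it is the function (11) built from $\bar\Phi$. Since $\bar\Phi\le\Phi$, with equality on $\mathbb Z_+$, it is at most the function (11) built from $\Phi$. The facet statements follow from Theorem 2 and Proposition 2. □

Condition (i) is the range condition of [3, Theorem 4], and it holds automatically if $u_\ell$ or $A$ is infinite. Condition (ii) contains the remaining special cases there, namely $\eta=1$ and the absence of coefficients in $(r,\eta c)$.

Example 1 satisfies (ii) and none of the conditions of [3]. There $A=0$ and $G_k=2k+1$ for $k\ge1$, so $\omega(-6n-3)=-3n-2$. The improvement in the coefficient is $n$, which is unbounded.

### 4.2. Master knapsack facets

Let

$$M_d=conv\Big\{(z,y)\in\mathbb Z_+^d\times\mathbb R_+:\ \sum_{k=1}^dkz_k-y\le d\Big\}.$$

Call a facet *nontrivial* if it is neither a nonnegativity constraint nor the knapsack constraint. Such a facet can be scaled to the form (1), because a valid inequality without $y$ is implied by $z\ge0$.

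**Corollary 2.** *Suppose that $L=\{1,\dots,d\}$, with $a_k=k$ and $u_k\ge3$. Then every nontrivial facet of $M_d$ is a seed satisfying (B) and (6). Hence it lifts to the facet (10) of $conv(X)$, for arbitrary coefficients and bounds outside $L$.*

*Proof.* Lemma 1, applied with $u_L=\infty$, gives $\pi_k<k$ and

$$\pi_k=\pi_0-\bar V(d-k)\ge\bar V(k)\ge\pi_k .$$

Thus $\bar V(k)=\pi_k$ is attained by a single unit, which gives (B) and (6). It also gives $\pi_i+\pi_j\le\pi_{i+j}$ for $i+j\le d$.

It remains to show that the inequality is still a facet when the bounds are imposed. Consider a tight point with at least four units. Since $\pi_k<k$, its value of $y$ is less than the weight of each of its units. Hence any two of its units have weights with $i+j<d$.

Merging these two into one unit of weight $i+j$ gives another tight point, and $\pi_i+\pi_j=\pi_{i+j}$. The two points differ by the difference of the tight points $(\mathbf 1_i+\mathbf 1_j+\mathbf 1_{d-i-j},0)$ and $(\mathbf 1_{i+j}+\mathbf 1_{d-i-j},0)$. By induction, the tight points with at most three units affinely span the facet. These points satisfy the bounds. □

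If $X$ lacks some of the master variables, they can be added and then fixed at zero. Inequality (10) remains valid, although it need not remain a facet.

## 5. Concluding remarks

For seeds satisfying (B), we have determined exactly when both phases of lifting are sequence independent for all choices of the remaining variables. The test is the symmetry condition (6), which concerns the seed alone. Without (B), using first-phase units in part preserves superadditivity and strengthens the inequalities of [3].

Three questions remain. First, our results give no facets for seeds whose first-phase function is not superadditive, and under (B) Theorem 1 shows that the exact second-phase function then fails to be superadditive on some instances. Second, the facet statements for $K$ need an unbounded continuous variable in $C^-$. Third, we have not studied the choice of seeds in separation or tested the inequalities computationally.
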